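# The Competitive Ratio of Coin Weighing with a Spring Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ coins has an unknown non-negative integer weight, and a spring scale reports the total weight of any subset. Someone who already knows the weight vector $w$ can prove it to an observer with some least number $\mathrm{cert}(w)$ of weighings. How much harder is it to find $w$ than to prove it?

We first determine $\mathrm{cert}(w)$ asymptotically for every $w$ with positive entries. The same formula gives the optimal size of a $(w_1+1,\dots,w_n+1)$-detecting matrix.

We then give a randomized polynomial time adaptive algorithm that is told nothing about $w$ and never errs. On every $w$ with positive entries it makes at most $(\rho^*+o(1))\,\mathrm{cert}(w)$ weighings in expectation, where $\rho^*=1.7286\ldots$ is the root of $\zeta(\rho)=2$. No algorithm that never errs has a smaller ratio.

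When zero weights occur, an additive term is unavoidable, and we find the exact trade-off. For each fixed ratio $\rho>1$ the best additive term is $(2\log\zeta(\rho)+o(1))\,n/\log n$.

**Keywords:** Combinatorial Search, Detecting Matrices, Instance Optimality.

## 1 Introduction

In the *general coin weighing problem* a vector $w\in\mathbb N^n$, where $\mathbb N=\{0,1,2,\dots\}$, must be found from weighings $w(A)=\sum_{i\in A}w_i$. Throughout, logarithms are binary and $L=\log n$. Asymptotic notation refers to $n\to\infty$ and is uniform in $w$.

For weights in $\{0,1\}$ the optimal number of non-adaptive weighings is $(2+o(1))n/L$ [ER63, L65, CM66]. For total weight $W\ge n$, Grebinski and Kucherov [GK00] showed non-constructively that $(4+o(1))n\log(W/n+1)/L$ weighings suffice. Bshouty [B09] gave a polynomial time adaptive algorithm of the same order, with constant $2$ when $W/n\to\infty$. His tool is the *$(d_1,\dots,d_n)$-detecting matrix*, a $(0,1)$-matrix that is injective on $\prod_i\{0,\dots,d_i-1\}$. Later work treats real weights [BM12, C13] and general query games [M23].

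These bounds hold for the worst input of a given class. We ask how well one algorithm can do on each input separately.

A *certificate* for $w$ is a $(0,1)$-matrix $M$ such that $w$ is the only solution $x\in\mathbb N^n$ of $Mx=Mw$. Let $\mathrm{cert}(w)$ be the least number of rows of a certificate. An algorithm is *zero-error* if it outputs $w$ for every $w\in\mathbb N^n$ and every choice of its random bits. Let $\mathrm{cost}(w)$ be its expected number of weighings. Every run of such an algorithm produces a certificate, and an algorithm designed for $w$ can start by trying a shortest one. So $\mathrm{cert}(w)$ is exactly the least cost that any zero-error algorithm has on $w$. The least achievable worst ratio $\mathrm{cost}(w)/\mathrm{cert}(w)$ is thus the ratio of instance optimality in the sense of [FLN03].

Certificates have been studied for a balance scale [KL11]. For the spring scale, the closest result we know is due to Knop, Pilipczuk and Wrochna [KPW20, Lemma 7]. For fixed $d$ they construct a matrix with $(d+o(1))n\log d/L$ rows that certifies every vector in $\{0,\dots,d-1\}^n$. They also note that [GK00] gives $(4+o(1))n\log(d+1)/L$ rows non-constructively. We know of no earlier work on the ratio.

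Our first result is a formula for $\mathrm{cert}(w)$. For a list $\lambda=(\lambda_i)$ of numbers in $[0,\infty]$ let
$$K(\lambda)=\min_Z\ \max\Big\{|Z|,\ \frac2L\sum_{i\notin Z}\lambda_i\Big\},$$
where $Z$ ranges over sets of indices. Write $K_w$ for its value on the list $(\log(w_i+1))_i$. Let $D(w)$ be the least number of rows of a $(w_1+1,\dots,w_n+1)$-detecting matrix. Call $w$ *positive* if all $w_i\ge1$.

**Theorem 1.** *For every $w\in\mathbb N^n$,*
$$(1-o(1))K_w\le D(w)\le\mathrm{cert}(w)\le(1+o(1))K_w+o(n/L).$$
*Given $w$, a certificate meeting the upper bound can be built in deterministic polynomial time.*

For positive $w$ we have $K_w\ge 2n/(L+2)$, so the three quantities are asymptotically equal. A certificate for $w$ also certifies every $v\le w$, so the constant $d$ of [KPW20] improves to the optimal $2$. For $d_i=n^\alpha$ the optimal detecting matrix has $(1+o(1))\frac{2\alpha}{1+2\alpha}n$ rows, where Corollary 5 of [B09] gives $(2\alpha+o(1))n$.

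Let $\zeta$ be the Riemann zeta function, and let $\rho^*=1.7286\ldots$ be the solution of $\zeta(\rho)=2$ with $\rho>1$. Our main results are the following two theorems. Polynomial time means polynomial in $n$ and the bit length of $w$.

**Theorem 2.** *There is a zero-error randomized polynomial time adaptive algorithm with both of these properties.*

1. *For every positive $w$, $\ \mathrm{cost}(w)\le(\rho^*+o(1))\,\mathrm{cert}(w)$.*
2. *For every fixed $\rho>1$ and every $w\in\mathbb N^n$,*
$$\mathrm{cost}(w)\le(\rho+o(1))\,\mathrm{cert}(w)+(2\log\zeta(\rho)+o(1))\frac nL .$$

**Theorem 3.** *Fix $\rho>1$ and $\varepsilon>0$. For large $n$, every zero-error algorithm, whatever its running time, satisfies the following.*

1. *If $\rho<\rho^*$, some positive $w$ has $\mathrm{cost}(w)>\rho\,\mathrm{cert}(w)$.*
2. *Some $w$ with $\mathrm{cert}(w)=O(n/L)$ has*
$$\mathrm{cost}(w)\ge\rho\,\mathrm{cert}(w)+(2\log\zeta(\rho)-\varepsilon)\frac nL .$$

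Positivity cannot be dropped from Theorem 2(1). A unit vector has a certificate of two weighings, while finding a random unit vector takes $\log n$.

Letting $\rho\to1$ in Theorem 2(2) shows that finding costs asymptotically the same as proving whenever $\mathrm{cert}(w)=\omega(n/L)$. For an example at the other end, let all coins weigh $1$ except for $n/L$ coins of arbitrary positive weights. The bounds in terms of $W$ may then give nothing below $n$, while our algorithm makes at most $3.46\,n/L$ weighings in expectation for large $n$.

The number $\rho^*$ is Kalmár's exponent for counting ordered factorizations [K31]. For small weights, the price of proving $w$ is governed by the product $\prod(w_i+1)$. A search must also tell $w$ apart from the other ordered factorizations of numbers of that size.

Our $o(1)$ terms decay slowly. We do not know whether a deterministic algorithm attains $\rho^*$.

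Section 2 gives a construction from affine planes and proves Theorem 1. Section 3 presents the algorithm, and Section 4 the lower bound. We assume throughout that $n$ is large.

## 2 Detecting Matrices and Certificates

### 2.1 Weighted Sums

We first show that a spring scale can evaluate many sums with large coefficients at about one weighing each. The use of lines is borrowed from codes with disjoint recovery sets, as in [FVY15].

**Lemma 4.** *Let $B_1,\dots,B_m$ be disjoint non-empty sets of coins. Give each coin a coefficient $c_i\in\{0,\dots,C\}$, where $C\le\sqrt n$. Then $m+2C\sqrt n$ non-adaptive weighings suffice to compute all the sums $\sum_{i\in B_j}c_iw_i$.*

**Proof.** Take a prime $q\in[\sqrt n,2\sqrt n]$ and index the sets by distinct points of $\mathbb F_q^2$. For $i\in B_p$, let $\mathcal L_i$ consist of the lines through $p$ with slopes $1,\dots,c_i$. Make two kinds of weighings.

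- For each of the $Cq$ lines $\ell$ with slope in $\{1,\dots,C\}$, let $Y_\ell$ be the weight of the coins $i$ with $\ell\in\mathcal L_i$.
- For each of the $m$ points $p$ in use, let $Y_p$ be the weight of the coins $i\notin B_p$ for which some line of $\mathcal L_i$ contains $p$.

Then
$$\sum_{\ell\ni p}Y_\ell-Y_p=\sum_{i\in B_p}c_iw_i .$$
Indeed, a coin $i\in B_p$ is counted $c_i$ times on the left. For any other coin, at most one line of $\mathcal L_i$ contains $p$, and its contribution is cancelled by $Y_p$. ∎

### 2.2 Packing Forms

A *form* is a sum $y=\sum_{i\in B}c_iw_i$ with integer coefficients $0\le c_i\le2^{L^{0.9}}$, together with a known bound $y<q$, where $q$ is an integer or $\infty$. Its *length* is $\log q$.

Call a set $Z$ *good* for a list $\lambda$ if, with $K=K(\lambda)$,
$$|Z|\le(1+1/L)K,\qquad \sum_{i\notin Z}\lambda_i\le KL/2,\qquad \lambda_i\le L^2\ \text{ for } i\notin Z .$$
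One obtains a good set from an optimal one by adding all indices with $\lambda_i>L^2$.

**Lemma 5.** *Given forms on disjoint sets of coins, with list of lengths $\lambda$, one can construct at most*
$$(1+o(1))K(\lambda)+n2^{-\sqrt L}$$
*non-adaptive weighings that determine the values of all the forms, for every weight vector obeying their bounds. Construction and decoding take deterministic polynomial time.*

**Proof.** As in [B09, Theorem 4], we use mixed radix expansions whose top digit is unbounded.

Let $Z$ be good, and let $y_1,y_2,\dots$ be the forms outside $Z$, with bounds $q_j$. Give $y_j$ a list of pairwise coprime moduli. If $\lambda_j\le\sqrt L$, the list is just $q_j$. Otherwise it is the shortest list $2,3,5,\dots$ of primes with product at least $q_j$; these primes are below $L^3$. So every modulus is at most $2^{\sqrt L}$, and the logarithms of the moduli of $y_j$ add up to $(1+o(1))\lambda_j$.

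Concatenate the lists, and cut the result greedily into segments with product at most $Q=\sqrt n\,2^{-2L^{0.9}}$. Every segment but the last has product at least $Q2^{-\sqrt L}=2^{(1/2-o(1))L}$. Hence there are at most $(1+o(1))K(\lambda)+1$ segments, and each list meets fewer than $3L$ of them.

Pair the segments with the forms in $Z$, padding with empty segments or zero forms. Suppose a segment meets the lists of $y_e,\dots,y_f$ and is paired with $z$. Let $m_j$ be the product of the moduli of $y_j$ in this segment, and put
$$F=y_e+m_e\big(y_{e+1}+m_{e+1}(\cdots+m_{f-1}(y_f+m_fz)\cdots)\big).$$
For an empty segment, $F=z$. The coefficients of $F$ are at most $C=\lfloor\sqrt n\,2^{-L^{0.9}}\rfloor$.

Sums $F$ whose segment numbers agree modulo $\lceil3L\rceil$ involve disjoint sets of coins. Applying Lemma 4 to each residue class evaluates all of them. This takes one weighing per sum and $O(LC\sqrt n)=o(n2^{-\sqrt L})$ further weighings.

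To decode, suppose $y_1,\dots,y_{j-1}$ are known. Each segment meeting the list of $y_j$ then gives $y_j\bmod m_j$, and the Chinese remainder theorem gives $y_j$. Once all $y_j$ are known, each $F$ gives its $z$. ∎

### 2.3 Certificates

For a vector $x$ write $E(x)=\sum_i\log(x_i+1)$. The next lemma combines congruences with one total weight, an idea also used in [KPW20].

**Lemma 6.** *Let $v\in\mathbb N^k$ be positive and $\pi_i=\prod_{j<i}(v_j+1)$. If $x\in\mathbb N^k$ satisfies $\sum\pi_ix_i=\sum\pi_iv_i$ and $\sum x_i=\sum v_i$, then $x=v$.*

**Proof.** Put $z=x-v$. The number $\sum_{i\le m}\pi_iz_i=-\sum_{i>m}\pi_iz_i$ equals $\pi_{m+1}t_m$ for an integer $t_m$. It is at least $-\sum_{i\le m}\pi_iv_i=1-\pi_{m+1}$, so $t_m\ge0$. Also $t_0=t_k=0$ and $z_m=(v_m+1)t_m-t_{m-1}$. Hence $0=\sum z_m=\sum v_mt_m$, which forces all $t_m=0$. ∎

We will use the standard bound [CT06] that an integer random variable $Y$ of variance at most $V$ has Shannon entropy
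$$\mathrm{Ent}(Y)\le\tfrac12\log\big(2\pi e(V+\tfrac1{12})\big).\tag{1}$$

**Proof of Theorem 1.** Let $M$ certify $w$. If $Mu=Mv$ with $u\in\mathbb N^n$ and $0\le v\le w$, then $w+u-v\in\mathbb N^n$ has the same image as $w$, so $u=v$. Thus $M$ certifies every $v\le w$, and $D(w)\le\mathrm{cert}(w)$.

*Lower bound.* Sort the numbers $d_i=w_i+1$ increasingly, and take a detecting matrix with $k$ rows. Since $K_w\le n$, we may assume $k<n$. Put $d=d_{n-k}$, and let the $x_i$ be independent and uniform on $\{0,\dots,\min(d_i,d)-1\}$. By (1), each weighing of $x$ has entropy at most $\log d+L/2+1$. The weighings determine $x$, so
$$\sum_{i\le n-k}\log d_i+k\log d\le k(\log d+L/2+1).$$
Taking $Z$ to be the last $k$ indices gives $K_w\le(1+2/L)k$.

*Upper bound.* Divide the coins with $\log(w_i+1)\le L^2$ into classes by the value of $\lceil\log(w_i+1)\rceil$. Cut each class into as few runs of at most $L^2$ coins as possible, and weigh each run. This takes $o(n/L)$ weighings. Suppose $x\in\mathbb N^n$ agrees with $w$ on them. Then $x_i<2L^2(w_i+1)$ for all these coins, and $x_i=0$ where $w_i=0$. Now define forms as follows.

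- Each coin with $\log(w_i+1)>L^2$ is a form of infinite length.
- Each coin with $L^{1/4}<\log(w_i+1)\le L^2$ is a form of length $(1+o(1))\log(w_i+1)$.
- The other non-zero coins are split into blocks of size $\lceil\sqrt L\rceil$, one possibly smaller. Each block $B$ gets the two forms of Lemma 6 for $v=w_B$. Their lengths are $E(w_B)+O(L^{1/4})$ and $O(L^{1/4})$.

The second forms of the blocks have total length $o(n)$, so Lemma 5 evaluates them with $o(n/L)$ weighings.

For the other forms, take a set $Z$ good for $(\log(w_i+1))_i$ and set aside the single-coin forms belonging to $Z$. The rest have total length at most $K_wL/2+|Z|L^{1/4}+o(n)$. So a second use of Lemma 5 evaluates all these forms with $(1+o(1))K_w+o(n/L)$ weighings.

If $x$ agrees with $w$ on all the weighings, it agrees on all the forms. By Lemma 6, $x=w$. ∎

## 3 A Competitive Algorithm

The algorithm works on small piles of coins, and each pile asks for the values of forms. A pile first eliminates its heavy coins and then finds its light ones. The requests of different piles are answered together by Lemma 5.

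### 3.1 Light Coins

Put
$$T=2^{2\lceil L^{1/4}\rceil},\qquad P=2^{\lceil L^{3/8}\rceil},\qquad b=\lceil L^{1/2}\rceil,\qquad \mathcal X=\{0,\dots,T\}^b .$$
Here we find the weights of a block of $b$ coins, given that they form a vector in $\mathcal X$. Since $|\mathcal X|=2^{O(L^{3/4})}=n^{o(1)}$, we may search $\mathcal X$ exhaustively.

Let $g(u)=\log(u+1)+u\log(1+1/u)$, with $g(0)=0$, and let $G(x)=\sum_i g(x_i)$. Make three lists, breaking ties lexicographically:

- all of $\mathcal X$, by increasing $E$;
- the positive vectors of $\mathcal X$, by increasing $E$;
- the positive vectors of $\mathcal X$, by increasing $5E-2G$.

Let $H(x)$ be the logarithm of the earliest position of $x$ in any list. At most $3\cdot2^h$ vectors have $H\le h$. Define
$$\Phi(x)=\min_{S}\big[E(x_S)+\max\{H(x),G(x_{S'})\}\big],\tag{2}$$
where $S$ ranges over subsets of the support of $x$, and $S'$ is the rest of the support.

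A *random form* on the block has independent coefficients uniform on $\{0,\dots,P-1\}$. Its length is $\log(bPT)=(1+o(1))\log P$. It takes equal values on two given distinct vectors with probability at most $1/P$.

The routine guesses the block by random hashing, as in universal source coding [C82]. It then proves the guess, reusing the same hashes for part of the proof.

1. Ask random forms until, after $t$ of them, some $v\in\mathcal X$ with $H(v)\le(t-1)\log P$ agrees with all the answers. Fix such a $v$.
2. Take the first set $S$, in a fixed order, attaining $\Phi(v)$. Ask four forms: the total weight of the coins where $v_i=0$, the two forms of Lemma 6 for $v_S$, and the form on $S'$ with coefficients $\alpha_i=\lceil P\log(1+1/v_i)\rceil$.
3. Ask more random forms, if needed, until there are at least $G(v_{S'})/\log P+1$ in all.
4. If exactly one vector of $\mathcal X$ agrees with all the answers, output it. Otherwise ask for each coin separately.

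**Lemma 7.** *On every $x\in\mathcal X$ the routine outputs $x$ after at most $L$ forms, of total length $O(L^{3/4})$. The expected total length is at most $(1+o(1))\Phi(x)+o(b)$.*

**Proof.** Step 4 ensures correctness. Step 1 ends with $t\le H(x)/\log P+2$. The forms of Step 2 have total length $E(v_S)+O(L^{3/8})$. Since $E$, $G$ and $H$ are $O(L^{3/4})$ on $\mathcal X$, the first assertion follows.

Regard the random forms as one sequence drawn in advance. The probability that Step 1 ends at a given $t$ with $v\ne x$ is at most $3P^{t-1}P^{-t}$. So $v=x$ except with probability $O(L/P)$.

Let $\mathcal F$ be the set of vectors of $\mathcal X$ that agree with $x$ on the four forms chosen for $v=x$. This set depends only on $x$. By Lemma 6 and non-negativity, every $x'\in\mathcal F$ equals $x$ outside $S'$. Moreover,
$$\sum_{i\in S'}x_i'\log\Big(1+\frac1{x_i}\Big)\le\frac1P\sum_{i\in S'}\alpha_ix'_i=\frac1P\sum_{i\in S'}\alpha_ix_i\le\sum_{i\in S'}x_i\log\Big(1+\frac1{x_i}\Big)+1,$$
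because $bT\le P$. Hence the probability distribution
$$x'\mapsto\prod_{i\in S'}\frac1{x_i+1}\Big(\frac{x_i}{x_i+1}\Big)^{x_i'}$$
on $\mathbb N^{S'}$ gives each member of $\mathcal F$ mass at least $2^{-G(x_{S'})-1}$. Therefore $|\mathcal F|\le2^{G(x_{S'})+1}$.

It follows that the first $\lceil G(x_{S'})/\log P\rceil+1$ random forms separate $x$ from the rest of $\mathcal F$, except with probability $2/P$. Outside the two exceptional events the total length is at most $(1+o(1))\Phi(x)+O(L^{3/8})$. The exceptional events add $o(1)$ to the expectation. ∎

### 3.2 Two Inequalities

**Lemma 8.** *Let $x\in\mathcal X$.*

1. *If $x$ is positive, then $\Phi(x)\le\rho^*E(x)+o(b)$.*
2. *For every $\rho>1$, $\ \Phi(x)\le\rho E(x)+b\log\zeta(\rho)$.*

**Proof.** We omit the argument $x$. If a list is sorted by increasing $f$ and $\sum2^{-f}\le1$ over the list, then $x$ has position at most $2^{f(x)}$. Applied to our three lists, this gives
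$$H\le\rho E+b\log\zeta(\rho),\tag{3}$$
and, for positive $x$,
$$H\le\rho^*E,\qquad H\le5E-2G.\tag{4}$$
The first bound in (4) uses $\sum_{u\ge1}(u+1)^{-\rho^*}=1$. The second uses
$$\sum_{u\ge1}\frac{2^{2g(u)}}{(u+1)^5}=\sum_{u\ge1}\frac{(1+1/u)^{2u}}{(u+1)^3}\le\frac12+\frac3{16}+e^2\int_{7/2}^\infty\frac{dt}{t^3}<0.99 .$$

(1) We have $\rho^*>5/3$, since $\zeta(5/3)>1+2^{-5/3}+\int_3^\infty t^{-5/3}dt>2$. If $G\le\rho^*E$, take $S=\emptyset$ in (2) and use (4).

Otherwise $G>H$ and $E<\frac23G$. Order the coordinates by increasing $\log(x_i+1)/g(x_i)$, and let $S$ be the shortest prefix with $G(x_S)\ge G-H$. Then $G(x_{S'})\le H$, and
$$E(x_S)\le\frac EG\,G(x_S)\le\tfrac23(G-H)+g(T).$$
By (4), $\Phi\le\frac13(H+2G)+g(T)\le\frac53E+o(b)$.

(2) Take $S=\emptyset$. By (3) it suffices to show $g(u)\le\rho\log(u+1)+\log\zeta(\rho)$, which is clear for $u=0$. For $u\ge1$ and $t=\rho-1$ it reads
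$$(1+1/u)^u\le\zeta(1+t)(u+1)^t .$$
For $u\ge2$ the right side is at least $(u+1)^t/t\ge e\ln(u+1)>e$. For $u=1$, the bound $\zeta(1+t)\ge1+2^{-t}/t$ shows that it is at least $2^t+1/t\ge2$. ∎

### 3.3 Heavy Coins

Put
$$N=\lceil L^{20}\rceil,\qquad s=\lceil L^{1/10}\rceil,\qquad r=s+\lceil s^{2/3}\rceil,\qquad\Gamma=2^{\lceil L^{1/8}\rceil}.$$
Note that $N^r=\Gamma^{o(1)}$.

**Lemma 9.** *Let $B$ be a block of at most $N$ coins, and let $\theta\ge1$. There is a procedure that asks at most $r+2$ forms on $B$, with coefficients below $\Gamma$, and then either reports failure or returns a set $S\subseteq B$ such that*

- *$w(B\setminus S)\le\Gamma^2\theta$, and*
- *$w_S$ is a known affine function of $w_{B\setminus S}$.*

*If at most $r$ coins of $B$ weigh more than $\theta$, it fails with probability at most $\Gamma^{-1/2}$.*

**Proof.** If $|B|\le r$, ask for each coin and return $B$. Otherwise ask for $y=Aw_B$, where $A$ has $r+1$ rows and independent entries uniform on $\{0,\dots,\Gamma-1\}$.

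Call an $r$-set $S\subseteq B$ *plausible* if the columns $A_S$ are independent and $y$ is within Euclidean distance $\delta=(r+1)N\Gamma\theta$ of their span. Find a plausible set $S$ by exhaustive search, and ask for $w(B\setminus S)$. Report failure if there is no plausible set or the answer exceeds $\Gamma^2\theta$. Otherwise return $S$. The equation $A_Sw_S=y-A_{B\setminus S}w_{B\setminus S}$ supplies the affine function.

Now suppose that a fixed $r$-set contains all coins heavier than $\theta$. It is plausible whenever its columns are independent, which has probability at least $1-r/\Gamma$.

Next let $S$ be an $r$-set that omits a coin $i$ with $w_i>\Gamma\theta$. Given $A_S$, choose a unit vector $u$ orthogonal to its columns, and an index $t$ with $|u_t|\ge(r+1)^{-1/2}$. Condition on all entries of $A$ except $A_{ti}$. As $A_{ti}$ varies, $\langle u,y\rangle$ runs through an arithmetic progression whose step exceeds $\Gamma\theta/\sqrt{r+1}$ in absolute value. Plausibility requires $|\langle u,y\rangle|\le\delta$, so it has probability at most $(1+2(r+1)^{3/2}N)/\Gamma$.

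There are at most $N^r$ sets $S$. So, except with probability $\Gamma^{-1+o(1)}$, a plausible set exists and every plausible set has $w(B\setminus S)\le N\Gamma\theta\le\Gamma^2\theta$. ∎

### 3.4 The Algorithm

Split the coins into piles of size $N$, one possibly smaller. Each pile runs the following process with its own random bits.

Let $\Delta=\lceil L^{1/5}\rceil$ and $J=\lceil L^2\rceil$. Choose $\sigma$ uniformly among the $\Delta$ consecutive integers starting at $\lceil L^{1/4}\rceil$. Put
$$\theta_j=2^{\sigma+j\Delta}\quad(0\le j\le J),\qquad U_j=\Gamma^2\theta_{j+1}\quad(-1\le j<J),\qquad U_J=\infty .$$
The process keeps a set $X$ of *active* coins, initially the whole pile. At the start of stage $j$, every active coin is known to weigh at most $U_j$.

**Stage $j$, for $j=J,J-1,\dots,0$** (skipped if $X$ is empty).

1. Ask for the weights of $\lceil L^{11}\rceil$ independent uniform samples from $X$. Let $\hat p$ be $L^{-5}$ plus the fraction of samples heavier than $\theta_j$.
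2. Partition $X$ uniformly at random into blocks of size $\lfloor s/\hat p\rfloor$, one possibly smaller.
3. Apply Lemma 9 with threshold $\theta_j$ to each block, and remove the returned sets from $X$. If any block fails, ask for every coin of the pile separately and stop.

**Final stage.** The active coins now weigh at most $U_{-1}\le T$. Split them into blocks of size $b$ and apply Lemma 7. Ask separately for the fewer than $b$ coins left over. Recover the removed coins from their affine functions, in reverse order of removal.

The block forms of a stage $j<J$ have length
$$\log(N\Gamma U_j)=\log\theta_j+O(L^{1/5})=(1+o(1))\log\theta_j.\tag{5}$$
We give infinite length to the forms of stage $J$, the samples, the leftover coins and the requests made after a failure.

All bounds used are true on every run, so the process never errs. It asks at most $R=\lceil L^{23}\rceil$ forms.

**Scheduling.** Let $R'=\lceil L^{24}\rceil$. Each pile independently draws a uniform delay $d\in\{1,\dots,R'\}$ and submits its $k$th form in round $d+k$. The forms of one round involve disjoint sets of coins, and we answer them by Lemma 5.

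Every exhaustive search has size $n^{o(1)}$, so the algorithm runs in polynomial time.

### 3.5 Counting the Weighings

We now prove Theorem 2. For part 1 let $(\rho,\gamma)=(\rho^*,0)$. For part 2 let $\gamma=\log\zeta(\rho)$. In both cases, by Lemmas 7 and 8, a block $x$ of the final stage has expected total length at most
$$(\rho+o(1))E(x)+(\gamma+o(1))b.\tag{6}$$

Fix a set $Z$ of coins that is good for $(\log(w_i+1))_i$. For the analysis only, we *mark* some forms. Let $a$ be the number of marked forms and $\beta$ the total length of the unmarked ones.

*Bad piles.* Call a pile bad if one of its sampled fractions errs by more than $L^{-5}$, or if one of its blocks fails. We use Hoeffding's bounds, which also hold for sampling without replacement [H63]. A sampled fraction errs by more than $L^{-5}$ with probability at most $2e^{-2L}$. If it does not, the number of coins heavier than $\theta_j$ in a block has mean at most $s$, and exceeds $r$ with probability at most $\exp(-s^{1/3}/3)$.

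By Lemma 9 and a union bound, a pile is bad with probability smaller than every fixed power of $1/L$. Mark all the forms of a bad pile. This adds $o(1)$ per pile to $\mathbb Ea$.

*Other piles.* Consider stage $j$. Among the active coins heavier than $\theta_j$, let $h_j'$ lie in $Z$ and $h''_j$ outside $Z$. The number of blocks is at most $\hat p|X|/(s-2)+1$, and $\hat p|X|\le h'_j+h''_j+2NL^{-5}$. So, with $\eta=(r+2)/(s-2)=1+o(1)$, the stage asks at most
$$\eta(h_j'+h_j'')+O(NL^{-5})$$
forms, samples included.

Leave $\lfloor\eta h_j''\rfloor$ of its block forms unmarked, or all of them if there are fewer. Mark the other forms of the stage; there are at most $\eta h_j'+O(NL^{-5})$. Since $Z$ is good, $h_J''=0$, so all forms of stage $J$ are marked. In the final stage mark only the leftover coins.

Every unmarked form has length at most $L^3$. Summed over all stages and piles, the terms $O(NL^{-5})$ and the leftover coins contribute $o(n/L)$ to $a$.

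*Charging.* Charge coin $i$ at stage $j$ if $\theta_j<w_i\le U_j$, and at the final stage if $w_i\le U_{-1}$. Every coin counted by $h_j'$ or $h''_j$ is charged at stage $j$, and every coin active in the final stage is charged there.

Since $\Gamma^2<2^\Delta$, a coin is charged at most twice. It is charged twice only if $\theta_j<w_i\le\Gamma^2\theta_j$ for some $j$. By the choice of $\sigma$, this has probability at most $2\log\Gamma/\Delta=o(1)$. Using (5), (6) and $\rho\ge1$, we obtain
$$\mathbb Ea\le(1+o(1))|Z|+o(n/L),$$
$$\mathbb E\beta\le(\rho+o(1))\sum_{i\notin Z}\log(w_i+1)+O(|Z|L^{1/4})+(\gamma+o(1))n .$$
The term $O(|Z|L^{1/4})$ pays for the coins of $Z$ that reach the final stage. As $Z$ is good,
$$\max\Big\{\mathbb Ea,\ \frac2L\mathbb E\beta\Big\}\le(\rho+o(1))K_w+(2\gamma+o(1))\frac nL.\tag{7}$$

*Rounds.* Let $a_t$ and $\beta_t$ be the contributions of round $t$ to $a$ and $\beta$. By Lemma 5, that round takes at most
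$$(1+o(1))\max\{a_t,\,2\beta_t/L\}+n2^{-\sqrt L}$$
weighings.

A pile's sequence of forms and marks does not depend on the delays. Hence $\mathbb Ea_t\le\mathbb Ea/R'$ and $\mathbb E\beta_t\le\mathbb E\beta/R'$. Each of $a_t,\beta_t$ is a sum of at most $n$ independent variables in $[0,L^3]$, one per pile, so its standard deviation is at most $L^3\sqrt n$. Therefore
$$\mathbb E\max\{a_t,\,2\beta_t/L\}\le\frac1{R'}\max\Big\{\mathbb Ea,\ \frac2L\mathbb E\beta\Big\}+2L^3\sqrt n .$$

There are at most $R+R'=(1+o(1))R'$ rounds. Summing over them and using (7) gives
$$\mathrm{cost}(w)\le(\rho+o(1))K_w+(2\gamma+o(1))\frac nL .$$
By Theorem 1, $K_w\le(1+o(1))\,\mathrm{cert}(w)$, which proves part 2. For positive $w$ we also have $n/L=O(K_w)$, which proves part 1. ∎

## 4 The Lower Bound

The classical entropy argument allows $(\frac12+o(1))L$ bits per weighing, but it applies only to non-adaptive algorithms; see the discussion in [M23]. To handle adaptivity we condition on a noisy copy of the input that the algorithm does not see. Conditioning on a Gaussian observation to control correlations is a known device [E20].

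**Lemma 10.** *Let $\mu$ be a fixed distribution on $\{0,\dots,U\}$ with entropy $h$, and let the $w_i$ be independent with law $\mu$. Every zero-error algorithm has $\mathbb E\,\mathrm{cost}(w)\ge(2h-o(1))n/L$.*

**Proof.** By averaging over the random bits we may assume the algorithm is deterministic. Say it weighs $A_1,\dots,A_\tau$, with results $z_1,\dots,z_\tau$. For $t>\tau$ put $A_t=\emptyset$ and $z_t=0$.

Let $y=w+L\xi$, where $\xi$ is a standard Gaussian vector independent of $w$. The capacity formula for the Gaussian channel [CT06] gives
$$I(w;y)\le\frac n2\log(1+U^2/L^2)=o(n).$$

Put $e_t=z_t-\lfloor y(A_t)\rfloor=-\lfloor L\xi(A_t)\rfloor$. The set $A_t$ and the event $t\le\tau$ are functions of $w$, so they are independent of $\xi$. Hence $\mathbb E[e_t^2\mid t\le\tau]\le2L^2n+2$. By (1), the entropy of $e_t$ conditioned on this event is at most $L/2+O(\log L)$. Outside the event, $e_t=0$.

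Both $A_t$ and the event are determined by $z_1,\dots,z_{t-1}$. Given these results and $y$, the value $e_t$ determines $z_t$. Since all the results together determine $w$,
$$nh-o(n)\le\mathrm{Ent}(w\mid y)=\sum_t\mathrm{Ent}(z_t\mid z_1,\dots,z_{t-1},y)\le\sum_t\Pr[t\le\tau]\Big(\frac L2+O(\log L)\Big).$$
Finally, $\sum_t\Pr[t\le\tau]=\mathbb E\tau$. ∎

**Proof of Theorem 3.** Let $u_0=1$ for part 1 and $u_0=0$ for part 2. For a constant $U$ put
$$\Sigma=\sum_{u=u_0}^U(u+1)^{-\rho},\qquad\mu(u)=\frac{(u+1)^{-\rho}}{\Sigma}\quad(u_0\le u\le U).$$
Let $m$ be the mean of $\log(u+1)$ under $\mu$. Then $\mu$ has entropy $\rho m+\log\Sigma$.

Draw $w$ as in Lemma 10. Theorem 1, with $Z=\emptyset$ in the definition of $K_w$, gives
$$\mathrm{cert}(w)\le\frac{2E(w)}L+o(n/L)=O(n/L).$$
Since $\mathbb E\,E(w)=nm$, Lemma 10 yields
$$\mathbb E\big[\mathrm{cost}(w)-\rho\,\mathrm{cert}(w)\big]\ge(2\log\Sigma-o(1))\frac nL .$$

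In part 1 every $w$ drawn is positive, and $\Sigma\to\zeta(\rho)-1>1$ as $U\to\infty$. In part 2, $\Sigma\to\zeta(\rho)$. Choosing $U$ large enough proves both parts. ∎

The table lists some points of the trade-off given by Theorems 2(2) and 3(2).

| Ratio $\rho$ | Optimal coefficient of $n/\log n$ |
|---|---|
| 1.1 | 6.81 |
| 1.5 | 2.77 |
| $\rho^*$ | 2 |
| 2 | 1.44 |
| 3 | 0.53 |
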